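# Positivstellensatz refutations of polynomial degree for robustly infeasible systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parrilo's hierarchy of semidefinite programs refutes every infeasible system of real polynomial constraints, but the published bound on the degree required is a tower of exponentials. We prove a polynomial bound for systems that remain infeasible when each coefficient is changed by a fraction $\eta$ of its own size. For such a system in $n$ variables, whose equations and inequalities have degrees summing to $D$, each of the $2^n$ coordinate strata has a refutation of degree $O(n^7\eta^{-3}D\log(2nD/\eta))$. The constant is absolute, and no compactness or regularity is assumed. One refutation of polynomial degree covers all strata if there is a ball constraint and there are no inequations; in general this is impossible. As consequences we obtain a scale-invariant bound in Hilbert's 17th problem for polynomials with a relative positivity margin, and a polynomial smoothed degree bound for systems of inequalities.

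**Key words.** Positivstellensatz – semidefinite programming – sums of squares – backward error – smoothed analysis.

## 1. Introduction

Parrilo [Par03, Theorem 5.1] showed that Positivstellensatz refutations of a given degree can be found by semidefinite programming (SDP), and that the search succeeds once the degree is large enough. He also observed that low degrees often suffice in practice, and left the reason open. The general bound of Lombardi, Perrucci and Roy [LPR20] is a tower of five exponentials.

In this paper we show that a polynomial degree suffices unless the system is close to a feasible one, provided that each pattern of zero coordinates is refuted separately. Closeness is measured coefficient by coefficient, in relative terms. Our main result (Theorem 5.1) is an alternative valid for every system and every $0<\eta<1$. On each coordinate stratum, either there is a refutation of degree

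$$O\big(n^7\eta^{-3}D\log(2nD/\eta)\big),$$

or a relative change of at most $\eta$ in each coefficient creates a real solution. The refutations use products of at most $n+1$ inequalities. The bound does not involve the size of the coefficients, the number of monomials, a bounding radius, or a Łojasiewicz exponent.

The theorem gives no bound for an infeasible system that becomes feasible under arbitrarily small relative perturbations. For each choice of monomials, these systems form a set of measure zero. For systems of inequalities, we also show that after a random perturbation it is unlikely that a very small $\eta$ is needed.

Section 2 defines robust infeasibility and reviews the known bounds. Section 3 contains two lemmas on entropy, which Section 4 uses to round a solution of the dual SDP to a real point. The main theorem is proved and compared with related work in Section 5. Section 6 gives the size of the programs, and Section 7 contains the applications.

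### 1.1. Notation

For $p=\sum_\gamma c_\gamma x^\gamma$ we write $|p|(x):=\sum_\gamma|c_\gamma x^\gamma|$. For an index set $J$ we write $f_J:=\prod_{j\in J}f_j$, and similarly $x_J$ and $w_J$. Given $T\subseteq\{1,\dots,n\}$, the *stratum* of $T$ is the set of points of $\mathbb R^n$ whose nonzero coordinates are exactly those indexed by $T$. The ideal generated by the $x_i$ with $i\notin T$ is $I_T$. Logarithms are natural, and $0\log0=0$.

## 2. Robust infeasibility

We consider systems in $n\ge1$ real variables of the form

$$f_1,\dots,f_s\ge0,\qquad g_1,\dots,g_t\ne0,\qquad h_1,\dots,h_u=0. \tag{2.1}$$

Let $d_1,\dots,d_{s+u}\ge1$ be integer upper bounds for the degrees of $f_1,\dots,f_s,h_1,\dots,h_u$, where $s+u\ge1$. Put $d:=\max d_i$, $D:=\sum d_i$ and $g:=g_1\cdots g_t$. Let $\mathcal C_K$ be the cone of polynomials

$$\sum_{|J|\le n+1}\sigma_Jf_J+\sum_j\psi_jh_j,$$

where the $\sigma_J$ are sums of squares and every summand has degree at most $K$. Membership in $\mathcal C_K$ is an SDP feasibility problem.

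**Definition 2.1.** *Let $0<\eta<1$. A point $x\in\mathbb R^n$ is an* $\eta$-solution *of (2.1) if, for all $j$,*

$$f_j(x)\ge-\eta\,|f_j|(x),\qquad |g_j|(x)>0,\qquad |h_j(x)|\le\eta\,|h_j|(x).$$

*The system is* $\eta$-robustly infeasible *if it has no $\eta$-solution.*

This is the componentwise backward error of Oettli and Prager [OP64]. When each coefficient of $p$ is multiplied by a factor in $[1-\eta,1+\eta]$, the value at $x$ ranges over the interval with center $p(x)$ and radius $\eta|p|(x)$. Hence the $\eta$-solutions are exactly the solutions of the systems obtained by perturbing each constraint in this way.

The definition is invariant under rescaling of variables and constraints, and the perturbations introduce no new monomials. For fixed sets of monomials, the coefficient vectors of infeasible systems form a semialgebraic set, whose boundary has measure zero. Every interior point is $\eta$-robustly infeasible for some $\eta$.

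*Example 2.2.* Consider $x_1\ge\frac12$, $x_{i+1}\ge x_i^2$ for $i<n$, and $x_n\le0$. This system is $\eta$-robustly infeasible for every $\eta<1$, since the first $n$ constraints still force $x_n>0$ after perturbation. Yet relaxing the last constraint to $x_n\le2^{-2^{n-1}}$ makes it feasible. So the relative margin can be constant while the additive margin is doubly exponentially small.

### 2.1. Known degree bounds

Stengle's theorem [Ste74] provides a refutation for every infeasible system (2.1), and [LPR20] bounds its degree without reference to the coefficients. Exponential degree is sometimes necessary [GV02].

Better bounds use a margin of positivity. Explicit ones are classical for a single form that is positive on the sphere or the simplex [Rez95, PR01]. On general compact sets, the bounds of [HVZ26] involve Łojasiewicz exponents. The announcement [BGH+26] gives the optimal dependence on an additive margin, with constants that depend on the polynomials. On unbounded sets, the effective results of [MM22, KMS26] concern an additively perturbed polynomial. Our dependence on the margin is weaker than that of [BGH+26]. The gain is that the margin is relative, the set need not be compact, and all remaining dependence on the system is polynomial in $n$ and $D$.

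## 3. Weights and entropy

Fix nonzero polynomials

$$R_i=\sum_{\gamma\in A_i}c_{i\gamma}z^\gamma,\qquad c_{i\gamma}\ne0,\qquad i=1,\dots,r,$$

each involving at most $n+1$ of the variables $z$. We call the index $i$ a *row*, and put

$$a_{i\gamma}:=|c_{i\gamma}|z^\gamma,\qquad Z_i:=\sum_{\gamma\in A_i}a_{i\gamma},\qquad N:=n+2.$$

**Definition 3.1.** *A* weight *is a vector $\nu=(\nu_{i\gamma})$ of nonnegative reals with positive row sums $S_i=\sum_\gamma\nu_{i\gamma}$. We set*

$$\pi_{i\gamma}:=\frac{\nu_{i\gamma}}{S_i},\qquad \alpha(\nu):=\sum_{i,\gamma}\nu_{i\gamma}\gamma,\qquad H(\nu):=\sum_{i,\gamma}\nu_{i\gamma}\log\frac{|c_{i\gamma}|}{\pi_{i\gamma}}.$$

*A weight is* balanced *if it maximizes $H$ among the weights with the same row sums and the same $\alpha$.*

### 3.1. Entropy background

The first lemma is the standard duality for maximum entropy, a form of Birch's theorem [Bir63]. We include a proof that allows zero entries.

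**Lemma 3.2.** *Let $\nu$ be balanced, and let $\Psi(\xi):=\sum_iS_i\log Z_i(e^\xi)-\langle\alpha(\nu),\xi\rangle$. Then $H(\nu)=\inf\Psi$. Moreover, there are real vectors $\xi_k$ such that $a_{i\gamma}(e^{\xi_k})/Z_i(e^{\xi_k})\to\pi_{i\gamma}$ for all $i,\gamma$.*

*Proof.* Put $\pi^\xi_{i\gamma}:=a_{i\gamma}(e^\xi)/Z_i(e^\xi)$. Expanding the definitions gives

$$\Psi(\xi)-H(\nu)=\sum_iS_i\,\mathrm{KL}(\pi_i\,\|\,\pi_i^\xi)\ge0, \tag{3.1}$$

where KL denotes relative entropy. Let $\xi_k$ minimize $\Psi(\xi)+|\xi|^2/k$. Then $|\xi_k|^2/k$ is bounded, so $\nabla\Psi(\xi_k)=-2\xi_k/k\to0$. The weights $\nu^k:=(S_i\pi^{\xi_k}_{i\gamma})$ satisfy

$$\alpha(\nu^k)=\alpha(\nu)+\nabla\Psi(\xi_k),\qquad H(\nu^k)=\Psi(\xi_k)+2|\xi_k|^2/k\ge\Psi(\xi_k).$$

Every limit point of $(\nu^k)$ has the same row sums and the same $\alpha$ as $\nu$. Hence $\limsup H(\nu^k)\le H(\nu)$. It follows that $\Psi(\xi_k)\to H(\nu)$, and (3.1) gives $\pi^{\xi_k}\to\pi$. □

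### 3.2. Adding and removing terms

The next lemma adds or removes the exponents of several terms by slightly tilting a whole row. It applies even to terms of tiny weight, which is why the number of monomials will not enter our bound.

**Lemma 3.3.** *Let $\nu$ be balanced, fix a row $i$, and let $B:=\{\gamma:\pi_{i\gamma}>0\}$. There is a function $\kappa_i:B\to[0,\infty)$ with $\sum_{\gamma\in B}\pi_{i\gamma}\kappa_i(\gamma)\le N$ and the following property. For $\gamma_1,\dots,\gamma_b\in B$, put*

$$\beta:=\sum_k\gamma_k,\qquad\rho:=\sum_k\kappa_i(\gamma_k),\qquad\Gamma:=\prod_k\frac{|c_{i\gamma_k}|}{\pi_{i\gamma_k}}.$$

*Then $\Gamma$ depends only on $b$ and $\beta$. If $\rho\le S_i/2$, there are weights $\nu^\pm$, equal to $\nu$ outside row $i$, with $i$-th row sum $S_i\pm b$ and*

$$\alpha(\nu^\pm)=\alpha(\nu)\pm\beta,\qquad H(\nu^\pm)\ge H(\nu)\pm\log\Gamma-\rho^2/S_i.$$

*Proof.* We omit the index $i$. Let $\mathcal A$ be the space of restrictions to $B$ of affine functions, with the norm $\sum_\gamma\pi_\gamma|\phi(\gamma)|$. Its dimension is at most $N$. Since $\nu$ is balanced, the Lagrange conditions show that $\omega(\gamma):=\log(|c_\gamma|/\pi_\gamma)$ belongs to $\mathcal A$. This proves the assertion about $\Gamma$.

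By Auerbach's lemma, $\mathcal A$ has a basis $(\phi_j)$ of unit vectors whose coordinate functionals have norm one. Put $\kappa:=\sum_j|\phi_j|$. Then $\sum\pi_\gamma\kappa(\gamma)\le N$, and evaluation at $\gamma$ has norm at most $\kappa(\gamma)$ on $\mathcal A$. By the Hahn–Banach theorem there is $\delta\in\mathbb R^B$ with

$$|\delta_\gamma|\le\rho\pi_\gamma,\qquad\sum_\gamma\delta_\gamma\phi(\gamma)=\sum_k\phi(\gamma_k)\quad\text{for all }\phi\in\mathcal A.$$

Then $\nu^\pm:=\nu\pm\delta$ is a weight with the required row sum $S^\pm$ and the required $\alpha$. Since $\sum\delta_\gamma\omega(\gamma)=\log\Gamma$,

$$H(\nu)\pm\log\Gamma-H(\nu^\pm)=\sum_{\gamma\in B}\nu^\pm_\gamma\log\frac{\nu^\pm_\gamma}{\nu_\gamma}-S^\pm\log\frac{S^\pm}S.$$

Using $1-1/x\le\log x\le x-1$, we bound the right side by $\sum\delta_\gamma^2/\nu_\gamma\le\rho^2/S$. □

## 4. Rounding the dual problem

### 4.1. The alternative on the torus

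Given $0<\eta<1$, put

$$\theta:=\frac1{40N^2},\qquad\lambda:=\frac{\eta\theta}{25},\qquad L:=\frac{8N}\eta.$$

Let $b$ be the least power of two with $b\ge8N\lambda^{-1}\log(Nd/\lambda)$, and set

$$m:=\lceil20000\,bN^4\eta^{-2}\rceil,\qquad K:=2(m+b)D=O\big(n^7\eta^{-3}D\log(2nd/\eta)\big). \tag{4.1}$$

With $W:=(bd+1)^{n+1}$, these choices give

$$\log(2W)\le\frac{\lambda b}4,\quad\frac{(2bN)^2}m\le\frac{\lambda b}5,\quad\frac{bL^2}m\le\frac\theta2,\quad\frac bm\le\lambda,\quad2bN\le bL\le\frac m2,\quad 2N\le b. \tag{4.2}$$

For the first inequality, let $X:=Nd/\lambda\ge27000$. Then $2bd\le32X\log X\le X^2$, so $\log(2W)\le N\log(2bd)\le2N\log X\le\lambda b/4$. The others follow by substitution.

Now split the variables as $z=(x,w)$. There are at most $n$ variables $x$, each of degree one. Each variable $w_j$ is assigned a positive integer degree, and all degrees in this section are weighted accordingly. Assume that $r\ge1$, that each $R_i$ involves at most one $w_j$, and that $\deg R_i\le d_i\le d$ with $\sum_{i\le r} d_i\le D$.

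Let $\mathcal K$ be the cone of polynomials

$$\sum_{|J|\le n+1}\sigma_Jw_J+\sum_i\psi_iR_i,\qquad\deg(\sigma_Jw_J)\le K,\quad\deg\psi_i\le K-d_i,$$

with $\sigma_J$ sums of squares. Let $V$ be spanned by the monomials with exponents in the Minkowski sum $(m+b)\sum_i\operatorname{conv}A_i$. Let $E$ be spanned by the products of two elements of $V$. Elements of $E$ have degree at most $K$.

**Proposition 4.1.** *Either $E\subseteq\mathcal K$, or there is a real point $z=(x,w)$, with all $x_j\ne0$ and all $w_j>0$, such that $|R_i(z)|<\eta\,|R_i|(z)$ for every $i$.*

The proof occupies the rest of this section. Suppose $E\not\subseteq\mathcal K$. The convex cone $\mathcal K\cap E$ then lies in a half-space of $E$, so some nonzero linear functional $\ell$ on $E$ is nonnegative on it. The form $\ell(pq)$ is positive semidefinite on $V$. Since $\ell\ne0$, some monomial $z^\alpha\in V$ has $\ell(z^{2\alpha})>0$.

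### 4.2. An extremal polynomial

A *state* consists of the following data:

- a set of rows, called *filled*;
- for each filled row, a polynomial $q_i=\sum_\gamma\varepsilon_{i\gamma}a_{i\gamma}$, with $\varepsilon_{i\gamma}=\pm1$, obtained from $Z_i$ by changing the signs of some variables;
- a weight $\nu$ with $\alpha(\nu)$ integral, whose row sums are $m$ in the filled rows and $m+b$ in the others.

The polynomial and the potential of a state are

$$p:=z^{\alpha(\nu)}\prod_{i\text{ filled}}q_i^{\,b}\in V,\qquad\Phi:=\tfrac12\log\ell(p^2)+H(\nu)+\frac{\lambda b}2\,\#\{\text{filled rows}\}.$$

There are finitely many choices for the filled rows, the signs and $\alpha(\nu)$. For each choice, $\nu$ ranges over a compact set. Some state without filled rows has $\Phi>-\infty$. We may therefore fix a state that maximizes $\Phi$. Its weight is balanced, and $\ell(p^2)>0$.

**Lemma 4.2.** *In this state every row is filled.*

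*Proof.* Suppose that row $i$ is not filled. Write $Z_i^b=\sum_\beta C_\beta z^\beta$, a sum of at most $W$ terms.

Draw $\gamma_1,\dots,\gamma_b$ independently from the distribution $\pi_i$. By Markov's inequality, $\sum\kappa_i(\gamma_k)\le2bN$ with probability at least $1/2$. So for some $\beta$, with probability at least $1/(2W)$, this inequality holds and $\sum\gamma_k=\beta$. Lemma 3.3 and (4.2) give

$$C_\beta\ge\frac\Gamma{2W},\qquad H(\nu^-)\ge H(\nu)-\log\Gamma-\frac{\lambda b}5.$$

Since $\alpha(\nu^-)\ge0$, the quotient $p':=p/z^\beta$ is a polynomial. Average $y^\beta p'Z_i(yz)^b$ over all sign vectors $y$, where $yz$ is the coordinatewise product. The result is

$$P=p'\sum_{\beta'\equiv\beta\ (\mathrm{mod}\ 2)}C_{\beta'}z^{\beta'}.$$

Each product $p'^2z^{\beta'+\beta''}$ in the expansion of $P^2$ is a square and lies in $E$. Keeping only the term $\beta'=\beta''=\beta$ gives $\ell(P^2)\ge C_\beta^2\,\ell(p^2)$. By the triangle inequality, some $q_i=Z_i(yz)$ satisfies $\ell((p'q_i^b)^2)\ge C_\beta^2\,\ell(p^2)$.

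Fill row $i$ with this $q_i$ and replace $\nu$ by $\nu^-$. The potential increases by at least $\lambda b/2-\log(2W)-\lambda b/5>0$, a contradiction. □

For rational functions $\phi,\psi$ with $p\phi,p\psi\in V$, define

$$\langle\phi,\psi\rangle:=\ell(p^2\phi\psi)/\ell(p^2),\qquad\|\phi\|:=\langle\phi,\phi\rangle^{1/2}.$$

Let $\mathcal L$ be the linear span of all the functions $a_{i\gamma}/q_i$. It contains $1$. Every product $\phi$ of at most $b$ elements of $\mathcal L$ satisfies $p\phi\in V$. For $\phi_1,\dots,\phi_b\in\mathcal L$ we have Hölder's inequality

$$\|\phi_1\cdots\phi_b\|\le\prod_j\|\phi_j^b\|^{1/b}. \tag{4.3}$$

Indeed, $\|\phi\psi\|^2=\langle\phi^2,\psi^2\rangle\le\|\phi^2\|\,\|\psi^2\|$ whenever these quantities are defined. Induction over $k=1,2,4,\dots,b$ then gives $\|(\phi_1\cdots\phi_k)^{b/k}\|\le\prod_{j\le k}\|\phi_j^b\|^{1/k}$. Shorter products are covered by taking some $\phi_j=1$.

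### 4.3. The magnitudes of the terms

Put $\mu_{i\gamma}:=\langle\varepsilon_{i\gamma}a_{i\gamma}/q_i,1\rangle$. Then $\sum_\gamma\mu_{i\gamma}=1$. Both polynomials $\pm(p^2/q_i)R_i$ belong to $\mathcal K\cap E$, so

$$\sum_\gamma\operatorname{sgn}(c_{i\gamma})\,\varepsilon_{i\gamma}\,\mu_{i\gamma}=0. \tag{4.4}$$

**Lemma 4.3.** *In every row, $\sum_\gamma|\mu_{i\gamma}-\pi_{i\gamma}|\le6\lambda$.*

*Proof.* We omit the index $i$. For a nonempty set $G\subseteq A$, let $\phi:=\sum_{\gamma\in G}\varepsilon_\gamma a_\gamma/q$, and write $(\sum_{\gamma\in G}a_\gamma)^b=\sum_\beta C_\beta z^\beta$.

Fix $\beta$ with $C_\beta>0$. For every $\xi$ we have $C_\beta\le e^{-\langle\beta,\xi\rangle}(\sum_Ga_\gamma(e^\xi))^b$. Apply Lemma 3.2 to the single row $\sum_Ga_\gamma$. It gives a weight $\delta$ on $G$ with sum $b$, with $\alpha(\delta)=\beta$, and with $C_\beta\le e^{H(\delta)}$.

Remove $q^b$ from the state and replace $\nu$ by $\nu+\delta$. Maximality of $\Phi$ gives

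$$\log\|z^\beta/q^b\|\le\lambda b/2+H(\nu)-H(\nu+\delta).$$

Let $\pi'_\gamma:=(\nu_\gamma+\delta_\gamma)/(m+b)$. By the log-sum inequality,

$$H(\nu+\delta)-H(\nu)-H(\delta)=m\,\mathrm{KL}(\pi\,\|\,\pi')+b\,\mathrm{KL}(\delta/b\,\|\,\pi')\ge-b\log\pi'(G).$$

Also $\pi'(G)\le\pi(G)+b/m\le\pi(G)+\lambda$. Summing over the at most $W$ exponents $\beta$, we obtain

$$\|\phi^b\|\le\sum_\beta C_\beta\|z^\beta/q^b\|\le We^{\lambda b/2}(\pi(G)+\lambda)^b.$$

By (4.3) and (4.2),

$$\mu(G)=\langle\phi,1\rangle\le\|\phi^b\|^{1/b}\le e^\lambda(\pi(G)+\lambda)\le\pi(G)+3\lambda.$$

Take $G=\{\gamma:\mu_\gamma>\pi_\gamma\}$. Since $\mu$ and $\pi$ both sum to one, the lemma follows. □

### 4.4. The signs of the terms

Call a term $(i,\gamma)$ *good* if $\pi_{i\gamma}>0$, $\kappa_i(\gamma)\le L$ and $\mu_{i\gamma}\ge(1-\theta)\pi_{i\gamma}$. Markov's inequality and Lemma 4.3 show that in each row

$$\sum_{\gamma\text{ not good}}\pi_{i\gamma}\le\frac NL+\frac{6\lambda}\theta=\frac\eta8+\frac{6\eta}{25}. \tag{4.5}$$

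**Lemma 4.4.** *There is a sign vector $y$, equal to $+1$ in the coordinates $w$, such that in each row $y^\gamma\varepsilon_{i\gamma}$ has the same value for all good terms.*

*Proof.* For a good term put $v:=\varepsilon_{i\gamma}a_{i\gamma}/(\pi_{i\gamma}q_i)$. Apply Lemma 3.3 with $\gamma_1=\dots=\gamma_b=\gamma$, so that $\rho\le bL$. Remove $q_i^b$ from the state and replace $\nu$ by $\nu^+$. Maximality of $\Phi$ gives

$$\|v^b\|\le\exp(\lambda b/2+b^2L^2/m)\le e^{\theta b}.$$

By (4.3), a product of $k\le b$ such functions has norm at most $e^{k\theta}$. Since $\langle v,1\rangle\ge1-\theta$,

$$\|v-1\|^2\le e^{2\theta}-2(1-\theta)+1\le5\theta.$$

For $k\le2N$ such functions, taken from any rows, we deduce

$$\langle v_1\cdots v_k,1\rangle=1+\sum_{j=1}^k\langle v_1\cdots v_{j-1},v_j-1\rangle\ge1-2Ne^{2N\theta}\sqrt{5\theta}=1-\frac{e^{1/(20N)}}{\sqrt2}>0. \tag{4.6}$$

The conditions on $y$ are $y^{\gamma+\gamma'}=\varepsilon_{i\gamma}\varepsilon_{i\gamma'}$, for all pairs of good terms in a common row. They form a linear system over $\mathbb F_2$ in at most $n$ unknowns. If it is inconsistent, then at most $n+1$ of its equations add up to $0=1$.

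In that case there are $k\le n+1$ pairs $(i_j,\gamma_j),(i_j,\gamma_j')$ such that $\beta:=\sum_j(\gamma_j+\gamma'_j)$ is even in every coordinate $x$, while the product of the $2k$ signs $\varepsilon$ is $-1$. Each row involves at most one variable $w_j$, so $z^\beta$ is a square times some $w_J$ with $|J|\le n+1$. The corresponding functions satisfy

$$p^2v_1\cdots v_{2k}=-c\,z^\beta\Big(\frac p{q_{i_1}\cdots q_{i_k}}\Big)^2,\qquad c>0.$$

This polynomial belongs to $-(\mathcal K\cap E)$, contradicting (4.6). □

*Proof of Proposition 4.1.* Take $y$ from Lemma 4.4. Combining (4.4), Lemma 4.3 and (4.5), we get for every row

$$\Big|\sum_\gamma\operatorname{sgn}(c_{i\gamma})\,y^\gamma\pi_{i\gamma}\Big|\le6\lambda+2\Big(\frac\eta8+\frac{6\eta}{25}\Big)<\eta.$$

With $\xi_k$ as in Lemma 3.2, the sum on the left is the limit of $R_i(z)/|R_i|(z)$ along $z=ye^{\xi_k}$. For large $k$ this point has the required properties. □

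## 5. Finding refutations of polynomial degree

We return to the system (2.1). On the stratum of $T$ it acquires the constraints $x_i\ne0$ for $i\in T$ and $x_i=0$ for $i\notin T$. If some $g_j$ lies in $I_T$, then $g_j^2\in I_T$ is already a refutation. The main result treats the other strata.

**Theorem 5.1.** *Consider any system (2.1). Let $0<\eta<1$, and let $K=O(n^7\eta^{-3}D\log(2nd/\eta))$ be given by (4.1). For every $T\subseteq\{1,\dots,n\}$ such that no $g_j$ lies in $I_T$, at least one of the following holds.*

1. *The system has an $\eta$-solution in the stratum of $T$.*
2. *There is a Positivstellensatz refutation on that stratum,*

$$x^{2\alpha}+F+\sum_{i\notin T}r_ix_i=0, \tag{5.1}$$

*where $x^\alpha$ is a monomial in the variables indexed by $T$, $F\in\mathcal C_K$, and every summand has degree at most $K$.*

*The exponent $\alpha$ can be prescribed from the monomials of the system, so the search for (5.1) is an SDP. In particular, all these SDPs are feasible if the system is $\eta$-robustly infeasible.*

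*Proof.* Write $f^T$ for the result of setting $x_i=0$ in $f$ for all $i\notin T$. For each $j$ with $f_j^T\ne0$, introduce a variable $w_j$ of degree $d_j$ and the row $f_j^T-w_j$. For each $j$ with $h_j^T\ne0$, introduce the row $h_j^T$. The omitted constraints hold on the whole stratum, as do the conditions $|g_j|(x)>0$. If there are no rows, statement 1 holds. Otherwise, apply Proposition 4.1.

Suppose that it gives a point $(x,w)$, and extend $x$ by zeros. The conditions on the $h_j$ in Definition 2.1 hold. Moreover $|f_j(x)-w_j|<\eta(|f_j|(x)+w_j)$ with $w_j>0$, so

$$f_j(x)>-\eta|f_j|(x)+(1-\eta)w_j>-\eta|f_j|(x).$$

This is statement 1.

Suppose instead that $E\subseteq\mathcal K$. Choose in each row an exponent $\gamma_i$ that does not involve $w$, and put $\alpha:=(m+b)\sum_i\gamma_i$. Then $-x^{2\alpha}\in\mathcal K$. Substitute $w_j=f_j(x)$ in the resulting identity. The polynomials $f_j^T-f_j$ and $h_j^T-h_j$ belong to $I_T$, so the identity takes the form (5.1). The degree restrictions in $\mathcal K$ ensure that all summands have degree at most $K$. □

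On the dual side the strata need not be separated.

**Corollary 5.2.** *Suppose that (2.1) is $\eta$-robustly infeasible, and let $K':=4n(K+2)+4\deg g$.*

1. *The dual SDP of degree $K'$ is infeasible: no linear functional $\ell$ that is nonnegative on $\mathcal C_{K'}$ has $\ell(g^2)=1$. Equivalently, $-g^2$ lies in the closure of $\mathcal C_{K'}$.*
2. *If $t=0$ and some $f_j$ has the form $R^2-\sum_i x_i^2$, then $-1\in\mathcal C_{K'}$.*

*Proof.* Suppose that such an $\ell$ exists. Let $\mathcal N$ be the space of polynomials $p$ of degree at most $K'/2$ with $\ell(p^2)=0$. By Cauchy–Schwarz, $\ell(pq)=0$ for $p\in\mathcal N$ and $\deg q\le K'/2$. Two rules follow for monomials $v,v'$:

- (a) if $v\in\mathcal N$ divides $v'$ and $\deg v'\le K'/4$, then $v'\in\mathcal N$;
- (b) if $v^2\in\mathcal N$, then $v\in\mathcal N$.

Some monomial of $g$ is not in $\mathcal N$. By (a), neither is the product of its variables. Enlarge this set of variables to a maximal $T$ with $x_T\notin\mathcal N$. No $g_j$ lies in $I_T$, so there is an identity (5.1).

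Multiply it by $x_T^2$ and apply $\ell$. The last sum contributes zero, because $x_Tx_i\in\mathcal N$ for $i\notin T$. Also $\ell(x_T^2F)\ge0$. Hence $x_Tx^\alpha\in\mathcal N$. Choose a power of two $e$ with $K/2+1\le e\le K+2$. Rule (a) gives $x_T^e\in\mathcal N$, and rule (b) then gives $x_T\in\mathcal N$. This contradiction proves statement 1.

For statement 2 we use the standard fact that a ball constraint makes $1$ an interior point of $\mathcal C_{K'}$. Indeed, a functional that is nonnegative on the cone satisfies $\ell(x_i^2v^2)\le R^2\ell(v^2)$ for monomials $v$ of degree less than $K'/2$. So it vanishes if $\ell(1)=0$. By statement 1, $-2$ lies in the closure of the cone. Therefore $-1=-2+1$ lies in its interior. □

*Example 5.3.* In general the identities (5.1) cannot be merged into one of polynomial degree. Following [GV02], take

$$1-x_0x_1=0,\qquad x_{i+1}-x_i^2=0\quad(1\le i<n),\qquad x_n=0.$$

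An $\eta$-solution would have $x_n=\dots=x_1=0$, which violates the first condition. So the system is $\frac12$-robustly infeasible, and Theorem 5.1 applies with $K=O(n^8\log 2n)$.

On the other hand, evaluate a single refutation $1+\sigma+\sum\psi_jh_j=0$ at $x_0=1/\tau$ and $x_i=\tau^{2^{i-1}}$. The multiplier $\psi$ of the last equation satisfies $\psi\,\tau^{2^{n-1}}\le-1$. Letting $\tau\downarrow0$ shows that $\deg\psi\ge2^{n-1}$.

### 5.1. Interpretation and related work

Theorem 5.1 says that the hierarchy is backward stable. When the search on a stratum fails at degree $K$, the input is within relative error $\eta$ of a system that has a solution there.

The closest results in form are the tropical Nullstellensatz of Grigoriev and Podolskii [GP18] and the sparse Nullstellensatz and Positivstellensatz of Akian, Béreau and Gaubert [ABG23]. They concern max-plus equations and inequalities, and give degrees linear in $D$ on the tropical torus. The idea of choosing an extremal lattice point in a Minkowski sum of Newton polytopes comes from that setting. The contrast between polynomial degree on the torus and exponential degree off it also appears in [GP18]. Tropicalizations of dual SDP cones are studied in [BRS+22], and sparse versions of Pólya's theorem in [BSTW25].

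Over the reals, terms of comparable size and their signs must also be controlled. Lemmas 4.2–4.4 do this. Multiplying a dual solution by a square before rounding is the reweighting technique used, for example, in [BKS17]. The choice of signs in Lemma 4.4 is modeled on the Baer–Krull theorem [BCR98].

## 6. Computational considerations

Each SDP in Theorem 5.1 has at most $(s+1)^{n+1}$ semidefinite blocks, of order at most $\binom{n+K/2}n$. The variables $w$ occur only in the proof. There are at most $2^n$ programs, so their total dimension is $(2nD/\eta)^{O(n)}$. The margin need not be known: one can try $\eta=\frac12,\frac14,\dots$ in turn.

These are bounds on dimensions. We make no claim about the bit size of the solutions, and we do not claim that the exponents in (4.1) are optimal.

## 7. Applications

### 7.1. Sums of squares with denominators

**Corollary 7.1.** *Let $f\ne0$ have degree at most $d$, where $d\ge1$, and suppose that $f(x)\ge\eta\,|f|(x)$ on $\mathbb R^n$ for some $0<\eta<1$. Then $\sigma f=\sigma'$ for nonzero sums of squares $\sigma,\sigma'$ of degree $O(n^7\eta^{-3}d\log(2nd/\eta))$.*

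*Proof.* The system $-f\ge0$ has no $(\eta/2)$-solution with all coordinates nonzero. Theorem 5.1, with $T=\{1,\dots,n\}$, gives $x^{2\alpha}+\sigma_0-\sigma f=0$. □

*Example 7.2.* For $0<c<3$, let $f=x^4y^2+y^4z^2+z^4x^2-c\,x^2y^2z^2$. By the arithmetic-geometric inequality, the corollary applies with $\eta=(3-c)/(3+c)$, although $f$ has zeros.

No multiplier $\sigma$ with $\sigma(0)>0$ can work here. The lowest homogeneous part of $\sigma f$ would make $f$ a sum of squares. By [Rez78], only $x^2y$, $y^2z$, $z^2x$ and $xyz$ could occur in the squares, forcing the coefficient of $x^2y^2z^2$ to be nonnegative. Thus the corollary covers polynomials for which no power of $1+x^2+y^2+z^2$ is a denominator.

### 7.2. Randomly perturbed inequalities

We now give a smoothed analysis in the sense of [ST04]. Baldi, Kozhasov and Slot [BKS26] obtain average-case and smoothed bounds for a form on the sphere, with dimension and degree fixed. The next result allows any system of inequalities, and is polynomial in the dimension and the degree.

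**Theorem 7.3.** *Let the system $f_1,\dots,f_s\ge0$ have $M\ge1$ nonzero coefficients in total. Multiply them by $e^{\zeta_1},\dots,e^{\zeta_M}$, where the $\zeta_k$ are independent random variables with densities bounded by $\Delta$. Let $0<\delta<1$ and $\eta:=\min\{\frac12,\frac{\delta}{4M\Delta}\}$. With probability at least $1-\delta$, the perturbed system is feasible or has a refutation (5.1) on every stratum. The degree $K$ is bounded by a polynomial in $n$, $D$, $M$, $\Delta$ and $1/\delta$.*

*Proof.* Let $U_0\subseteq\mathbb R^M$ be the set of $\zeta$ for which the system is infeasible. Vary one coefficient of $f_j$ and fix all the others. Infeasibility means that $f_j<0$ on the set defined by the other constraints, which is a convex condition on that coefficient. So every line parallel to a coordinate axis meets $U_0$ in an interval, possibly empty or unbounded.

With $\mathbf e_k$ the $k$-th unit vector, define

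$$U_k:=\bigcap_{|\tau|\le2\eta}(U_{k-1}+\tau\mathbf e_k),\qquad k=1,\dots,M.$$

These sets are measurable, being semialgebraic in the variables $e^{\zeta_k}$. They inherit the interval property. Hence $U_{k-1}\setminus U_k$ meets each line in direction $\mathbf e_k$ in a set of length at most $4\eta$, and has probability at most $4\eta\Delta$. It follows that $U_0\setminus U_M$ has probability at most $\delta$.

For $\eta\le\frac12$, multiplying a coefficient by a factor in $[1-\eta,1+\eta]$ changes $\zeta_k$ by at most $2\eta$. Every $\zeta\in U_M$ therefore gives an $\eta$-robustly infeasible system, and Theorem 5.1 applies. □
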